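# The computational complexity of code validation via mixture estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A computer code can be validated by placing the pure code and its discrepancy-corrected version in a mixture and reading the posterior of the weight $\alpha$. Kamary et al. (2019) proposed this method as comparable in cost to the intrinsic Bayes factor. We determine when it is tractable in the worst case, for codes linear in $d$ calibration parameters, inputs in $[0,1]^D$ and the correlation $\exp(-\|x-x'\|_1/\gamma)$.

Already for $D=2$ and a constant code, it is NP-hard to tell whether the posterior of $\alpha$ is concentrated at $0$ or at $1$. This holds for every fixed prior on the variance ratio and the correlation length in $(0,1]^2$. It also holds for $D=1$ when $d$ is unbounded. The hard datasets are constructed and contain replicates.

In the remaining case, $D=1$ and $d$ fixed, we give a deterministic algorithm for Beta priors, valid whenever the posterior is proper. Its cost is polynomial in the sample size, the numerical range of the data and the inverse accuracy. In the same sense, the Bayes factor is tractable for all $d$ and every fixed $D$.

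## 1 Introduction

A computer code is only useful if it reproduces the physical system it stands for. Following Kennedy and O'Hagan (2001), the gap between the two is usually modeled by a Gaussian process called the discrepancy. Damblin et al. (2016) treated validation as a choice between the models without and with a discrepancy, and made the choice with an intrinsic Bayes factor.

Kamary et al. (2019) used instead the mixture approach to testing of Kamary et al. (2014). Each observation comes from the pure code with probability $\alpha$, and the posterior of $\alpha$ gives the verdict. They argued that this added flexibility comes at a similar computational cost. Soleimani et al. (2026) developed the method further, with different priors. Both papers use a Metropolis-within-Gibbs sampler, and we know of no bound on the cost of the inference.

We show that, unless P = NP, the mixture method is tractable only for a scalar input and a bounded number of calibration parameters. Outside this case, no polynomial algorithm can guarantee a better error for $\mathbb E[\alpha\mid y]$ than the constant answer $1/2$. The Bayes factor has no such limitation.

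Hardness results are known for related problems:

- approximate inference in belief networks (Dagum and Luby, 1993);
- mixed linear regression in growing dimension (Yi et al., 2014);
- posterior sampling for Gaussian mixtures and topic models (Tosh and Dasgupta, 2019).

The last work is the closest to ours, and we borrow from it the use of repeated data to overwhelm a prior. These results do not cover one fixed stationary covariance on the unit square, nor do they concern the weight of a two-component mixture.

Our planar construction adapts the encoding of independent sets by an antiferromagnet in a field (Barahona, 1982). We realize this encoding inside the discrepancy prior, uniformly in the unknown hyperparameters. We then transfer its answer to $\alpha$ through two label-switched modes. Such modes are a familiar trap for Gibbs samplers (Celeux et al., 2000). Our algorithm is a grid filter in the manner of Kitagawa (1987), with an error bound that covers the improper prior.

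Section 2 recalls the models and Section 3 states the results. Section 4 constructs the hard datasets. The longer proofs are in the appendices.

## 2 Models in competition

The code is $g(x)\theta$, with $x\in[0,1]^D$ and $\theta\in\mathbb R^d$. The field measurements are

$$y_i=g(x_i)\theta+\zeta_i\,\delta(x_i)+\epsilon_i,\qquad \epsilon_i\overset{iid}{\sim}\mathcal N(0,\lambda^2),\qquad i=1,\dots,n.$$

All $\zeta_i$ equal $0$ under $\mathfrak M_0$, and all equal $1$ under $\mathfrak M_1$. Under the mixture $\mathfrak M_\alpha$ they are independent, with $\mathbb P(\zeta_i=0)=\alpha$.

The discrepancy $\delta$ is a centered Gaussian process with covariance

$$\frac{\lambda^2}{k}\exp\left(-\|x-x'\|_1/\gamma\right).$$

The $\ell_1$ norm is the one specified by Soleimani et al. (2026).

We call the distinct inputs *sites* and write $C$ for their correlation matrix. Let $G$ have rows $g(x_i)$, and let $S=\{i:\zeta_i=1\}$. Put $Z_{ij}=1$ if $i\in S$ and $x_i$ is site $j$, and $Z_{ij}=0$ otherwise. Given $S$,

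$$y\sim\mathcal N(G\theta,\lambda^2V_S),\qquad V_S=I+ZCZ^T/k .$$

## 3 Computational analysis of the mixture model

### 3.1 Prior choice and data encoding

The prior is the product of three factors:

- $\lambda^{-b}\,d\theta\,d\lambda$, with $b=1$ as in Kamary et al. (2019) or $b=d+1$ as in Soleimani et al. (2026);
- a $\mathrm{Beta}(a_0,a_0)$ law for $\alpha$;
- a probability measure $\nu$ for $(k,\gamma)$ on $(0,1]^2$.

Both $a_0$ and $\nu$ are fixed. We call the prior *standard* if $\nu$ is a product of two Beta laws, possibly truncated from below, and all hyperparameters are rational. This includes the Beta and truncated uniform priors of both papers.

Integrating out $\theta$ and $\lambda$ gives $\pi(S\mid y)\propto w_{|S|}\,m(S)$, where $w_j=\int\alpha^{n-j}(1-\alpha)^j\pi(d\alpha)$ and

$$m(S)=\int F_S\,d\nu,\qquad F_S(k,\gamma)=|V_S|^{-1/2}\,|G^TV_S^{-1}G|^{-1/2}\,Q^{-n_0/2}.\tag{1}$$

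Here $Q=\min_\theta (y-G\theta)^TV_S^{-1}(y-G\theta)$ and $n_0=n-d+b-1$. Given $S$, the weight $\alpha$ follows $\mathrm{Beta}(a_0+n-|S|,\,a_0+|S|)$.

The Bayes factor is $m(\emptyset)/m(\{1,\dots,n\})$. For $b=1$ it equals the intrinsic Bayes factor, because on a minimal training sample $F_S=1/|\det[G\ y]|$ for every $S$ (see Berger et al., 1998; Damblin et al., 2016).

A dataset has *height* $H\in\mathbb N$ if all $Hx_i$ lie in $\mathbb Z^D$ and $[G\ y]$ is an integer matrix of rank $d+1$ with entries bounded by $H$. Rescaling $y$ or a column of $G$ does not change the posterior of $(\alpha,S)$, so this format describes data recorded with finite precision.

### 3.2 Tractable cases

**Theorem 1.** *Fix a standard prior. For datasets of height $H$ and $0<\varepsilon<1/2$, there are deterministic algorithms for the following tasks.*

*(a) For fixed $D$ and arbitrary $d$: compute the Bayes factor with relative error $\varepsilon$, whenever both marginal likelihoods are finite, in time $(nH/\varepsilon)^{O(1)}$.*

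*(b) For $D=1$: compute the posterior of $\alpha$ within $\varepsilon$ in total variation, and every bias probability $\pi(\zeta_i=1\mid y)$ within $\varepsilon$, whenever the posterior is proper, in time $\{(nH)^d/\varepsilon\}^{O(d)}$.*

**Proof:** See Appendix A. $\square$

Part (b) uses the following algorithm, in which $\phi_\lambda$ is the $\mathcal N(0,\lambda^2)$ density.

> **Algorithm 1: Grid filter**
>
> **a)** Cut the box of Lemma 1 (Appendix A) into small cells, and sort the observations by input.
>
> **b)** For each cell of $(\theta,\lambda,k,\gamma)$, maintain a table $A(z,j)$. Here $z$ is the cell of $\delta$ at the current site and $j$ counts the observations allocated to $S$ so far. Start from the Gaussian weights of the first site, with $j=0$.
>
> - To read an observation with residual $r=y_i-g(x_i)\theta$, replace $A(z,j)$ by $A(z,j)\phi_\lambda(r)+A(z,j-1)\phi_\lambda(r-z)$.
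> - To move to the next site, apply the discretized Gaussian transition density of $\delta$.
>
> **c)** Sum over $z$, and over the parameter cells weighted by their prior masses. Multiply by $w_j$ and normalize to obtain $\hat p_j$. Return $\sum_j\hat p_j\,\mathrm{Beta}(a_0+n-j,a_0+j)$.

### 3.3 Lower bounds

Put $\eta_n=n^{-1/1000}$. A dataset with a proper posterior is called

- *validating* if $\pi(\alpha\ge1-\eta_n\mid y)\ge1-e^{-1/\eta_n}$;
- *rejecting* if $\pi(\alpha\le\eta_n\mid y)\ge1-e^{-1/\eta_n}$.

**Theorem 2.** *Fix $a_0>0$ and any probability measure $\nu$ on $(0,1]^2$. In each of the following settings, it is NP-hard to distinguish validating from rejecting datasets, even among datasets of height at most $n$.*

*(a) $D\ge2$ and $d\ge1$ are fixed, and $g$ has entries in $\{0,1\}$. For $d=1$ the code can be taken constant, $g\equiv1$.*

*(b) $D=1$, $d$ is unbounded, and $g$ has entries in $\{0,1\}$.*

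The proof is in Section 4. Since $\nu$ may be a point mass, knowing $k$ and $\gamma$ does not help.

**Corollary 1.** *Fix $\varepsilon>0$ and one of the settings of Theorem 2. Unless $\mathrm P=\mathrm{NP}$, no deterministic algorithm polynomial in $nH$ approximates $\mathbb E[\alpha\mid y]$, or all the bias probabilities, within $1/2-\varepsilon$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized algorithm polynomial in $nH$ samples the posterior of $\alpha$ within $1/2-\varepsilon$ in total variation.*

**Proof:** For large $n$, comparing the estimated mean, or the majority of repeated draws, with $1/2$ would separate the two classes. The bias probabilities determine the mean, since

$$(n+2a_0)\,\mathbb E[\alpha\mid y]=a_0+n-\sum_i\pi(\zeta_i=1\mid y).\qquad\square$$

The construction also shows, without any complexity assumption, that a Metropolis-within-Gibbs sampler can fail where Algorithm 1 is polynomial.

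**Theorem 3.** *Fix a prior as in Theorem 2, and let $D=1$ and $g\equiv1$. For infinitely many $n$ there are a validating dataset of height at most $n$ and an initial distribution with the following property. Apply any sequence of Markov kernels, each of which preserves the joint posterior and leaves $\theta$ or $\alpha$ unchanged. Then, with probability at least $1-e^{-1/\eta_n}$, the chain has $\alpha\le\eta_n$ throughout its first $\exp(n^{1/6})$ steps.*

## 4 Construction of hard datasets

### 4.1 From an energy to a verdict

Let $q$ be a large integer. All asymptotic notation in this section and in Appendices B and C refers to $q\to\infty$. Put

$$B=q^{45},\qquad N=2B^{20},\qquad o=(1/2,0,\dots,0),\qquad\theta=(\theta_1,\beta).$$

The dataset has three parts.

- The **anchor** has $N$ observations at $o$, where the code equals $\theta_1$. Each of the responses $-q\pm1$ occurs $N/(2q)$ times, and each of $q\pm1$ occurs $N(1-1/q)/2$ times.
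- The **ballast** occupies the sites $o-(j/(2B),0,\dots,0)$ for $1\le j\le B$, where the code equals $\theta_1$. Each site carries $B^2$ responses $q$ and $B^2$ responses $-q$.
- The **gadget** has at most $q^{16}$ observations, at sites of $o+q^{-3}\{0,\dots,q\}^D$ other than $o$. Its responses are integers of modulus at most $q^{14}$. We require that $d\le q$, that $g$ have entries in $\{0,1\}$, and that the columns of $G$ belonging to $\beta$ be linearly independent.

The height is $2B\le n$, and $q^{900}\le n\le3q^{900}$.

The anchor can be explained in two ways, depending on which of its two clusters is attributed to the pure code. In terms of $\psi=(\theta_1,\delta(o),\lambda,\alpha)$, these explanations are

$$\psi_+=(q,\,-2q,\,1,\,1-1/q),\qquad\psi_-=(-q,\,2q,\,1,\,1/q).$$

Let $\mathcal A_\pm=\{\|\psi-\psi_\pm\|_\infty\le B^{-5}\}$, and let $\mathcal A_0$ be the complement of $\mathcal A_+\cup\mathcal A_-$.

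The ballast prevents $k\gamma$ from becoming small, and favors neither explanation. The gadget chooses between them. For $\omega=\pm1$, set $\theta_1=\omega q$ and $r_i=y_i-g(x_i)\theta$, and define

$$\mathcal E_\omega=\min_{\beta,\delta}\Big\{\sum_{i\in\text{gadget}}\min\big(r_i^2,\,(r_i-\delta(x_i))^2\big)+k\,\delta^TC^{-1}\delta\Big\}.\tag{2}$$

In (2), $\delta$ and $C$ are indexed by $o$ and the gadget sites only, and $\delta(o)=-2\omega q$ is held fixed. We say that the gadget *votes for* $\omega$ if

$$\mathcal E_\omega\le\mathcal E_{-\omega}-q^{17}\quad\text{for all }(k,\gamma)\in(0,1]^2\text{ with }k\gamma\ge1/q.$$

**Proposition 1.** *Let $q$ exceed a constant depending only on $(a_0,\nu)$, and let $1\le b\le2q$. If the gadget votes for $\omega$, then the posterior is proper and*

$$\pi(\mathcal A_\omega\mid y)\ge1-e^{-q},\qquad\pi(\mathcal A_0\mid y)\le e^{-B^4}\,\pi(\mathcal A_{-\omega}\mid y).$$

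**Proof:** See Appendix B. $\square$

### 4.2 Three gadgets

We use two published results.

1. Deciding whether a planar graph of maximum degree at most $3$ has an independent set of a given size is NP-complete (Garey and Johnson, 1977, who state it for vertex covers).
2. A planar graph of maximum degree at most $4$ can be drawn in polynomial time in a grid of polynomial size, with the vertices at distinct lattice points and the edges as lattice paths that meet only at common endpoints (Valiant, 1981; Tamassia and Tollis, 1989).

For a graph $\Gamma$ with $v$ vertices and independence number $\operatorname{ind}(\Gamma)$, put

$$\mu=2\operatorname{ind}(\Gamma)-v.$$

Adding an isolated vertex raises $\mu$ by one, and adding a disjoint triangle lowers it by one. Given a threshold $j_0$, we can therefore pad the graph so that the new value of $\mu$ is $2(\operatorname{ind}(\Gamma)-j_0)+1$. Hence finding the sign of $\mu$ is NP-hard for planar graphs of maximum degree at most $3$ with $\mu$ odd.

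Fix such a graph, and put $M=q^{13}$.

**Example 4.1** ($D=2$, $g\equiv1$). Call two points of $\mathbb Z^2$ *neighbors* if they are at $\ell_\infty$ distance one. Starting from a grid drawing of $\Gamma$, proceed as follows.

1. Magnify the drawing ten times, and apply $(i,j)\mapsto(i+j,i-j)$ to all its lattice points. Every edge becomes a path with an even number of diagonal steps.
2. In each path, replace the midpoint of one straight ten-step segment by two points. Up to translation and reflection, $(0,0),(1,1),(2,2)$ becomes $(0,0),(1,0),(2,1),(2,2)$. Every path now has an odd number of steps.
3. Call the vertices and the path points *spins*. Two spins are neighbors exactly when they are consecutive on a path.
4. Each vertex $u$ has an unused diagonal direction. Let $u^*$ be its neighbor in one such direction. The only spin neighboring $u^*$ is $u$.

Translate the picture by a vector with even coordinates into the interior of a square $\{0,\dots,\ell\}^2$, and take $q\ge(\ell+1)^2$. Identify a point $p$ of the square with the site $o+q^{-3}p$. Put $\chi_p=(-1)^{p_1+p_2}$, so that $\chi_u=1$ at the vertices.

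For the points that are not spins, put $f_{u^*}=\deg(u)-1$, and $f_p=0$ elsewhere. The observations are as follows.

| Site | Responses | Copies of each |
|---|---|---|
| vertex | $-M$ and $M$ | $q^{14}$ |
| other spin | $-M$ and $M$ | $q^{12}$ |
| any other point $p\ne(0,0)$ | $M\chi_pf_p+q^{11}$ | $q^{12}$ |

**Example 4.2** ($D=1$, $d=v+1$). There is one parameter $\beta_u$ per vertex. Take $q\ge5v$ and place the following sites at distinct points $o+jq^{-3}$, $1\le j\le q$.

| One site for each | Code value | Responses | Copies of each |
|---|---|---|---|
| vertex $u$ | $\beta_u$ | $-M$ and $M$ | $q^{14}$ |
| edge $uu'$ | $\beta_u+\beta_{u'}$ | $-2M$ and $0$ | $q^{14}$ |
| vertex $u$ | $\beta_u$ | $M$ and $10M$ | $q^6$ |
| vertex $u$ | $\theta_1+\beta_u$ | $0$ and $10M$ | $q^6$ |

**Example 4.3** ($D=1$, $g\equiv1$). The single site $o+q^{-3}$ carries $q^6$ copies of each of $M$ and $10M$.

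**Proposition 2.** *For $q$ larger than an absolute constant, Examples 4.1 and 4.2 vote for $-\operatorname{sign}\mu$, and Example 4.3 votes for $+1$.*

**Proof:** See Appendix C. $\square$

**Proof of Theorem 2:** Take $q$ polynomial in the size of $\Gamma$, so that the dataset is built in polynomial time. For large $q$ we have $1/\eta_n\le q/2$. By Propositions 1 and 2, the dataset is rejecting if $\mu>0$ and validating if $\mu<0$. This proves (b), and proves (a) for $D=2$ and $d=1$.

For larger $D$, append zero coordinates to the inputs. For larger $d$, give each new parameter one observation at a new site, where the code equals that parameter. Integrating the parameter against its flat prior removes this observation from the likelihood. The posterior of $\alpha$ is then that of the original dataset with the same exponent $b$, to which Proposition 1 applies. $\square$

**Proof of Theorem 3:** Use Example 4.3 and start from $\pi(\cdot\mid y,\mathcal A_-)$. By invariance, the law of the chain at every step is at most $\pi(\cdot\mid y)/\pi(\mathcal A_-\mid y)$. Each step therefore lands in $\mathcal A_0$ with probability at most $e^{-B^4}$.

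A direct move from $\mathcal A_-$ to $\mathcal A_+$ would change both $\theta$ and $\alpha$, so the chain can leave $\mathcal A_-$ only through $\mathcal A_0$. Since $B^4\ge(n/3)^{1/5}$, a union bound completes the proof. $\square$

## Conclusion

For standard priors and the exponential $\ell_1$ correlation, the worst-case cost of validation is as follows. Here "polynomial" refers to $n$, $H$ and $1/\varepsilon$.

| Setting | Bayes factor | Mixture weight |
|---|---|---|
| $D=1$, $d$ fixed | polynomial | polynomial |
| $D=1$, $d$ unbounded | polynomial | NP-hard |
| $D\ge2$ fixed, any $d$ | polynomial | NP-hard |

Conditioning on $\delta$ makes the observations independent, but the cost of the dependence returns when $\delta$ is integrated out. No fixed prior on $(k,\gamma)\in(0,1]^2$ removes this cost. In our datasets, fewer than $n^{1/50}$ observations decide between two opposite and nearly certain verdicts.

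These are worst-case results. The datasets rely on replicates, and the exponents are large and not optimized. We claim no lower bound for data drawn from the model, nor for the planar problem with Euclidean distance.

## A Proof of Theorem 1

Put $K=3nH$. Constants may depend on $D$ and on the prior.

On the grid $\{0,1/H,\dots,1\}$, the correlation matrix is $(\rho^{|i-j|})$ with $\rho=e^{-1/(H\gamma)}$. Its eigenvalues are at least $(1-\rho)/(1+\rho)\ge1/(3H)$. The matrix $C$ is a principal submatrix of its $D$-th tensor power. Also, $|\partial_\gamma e^{-r/\gamma}|\le1/r$ for $r>0$. Hence, for all $\gamma\in(0,1]$,

$$K^{-D}I\preceq C\preceq nI,\qquad\|\partial_\gamma C\|\le K.\tag{3}$$

**Lemma 1.** *There is a constant $c_0$ such that, with $T=(K^d/\varepsilon)^{c_0}$, the following holds for every $S$ with $m(S)<\infty$. The posterior given $S$ puts mass at least $1-\varepsilon$ on the box*

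$$k\ge1/T,\qquad1/T\le\lambda\le T,\qquad\|\theta\|_\infty\le T,\qquad\|\delta\|_\infty\le T,$$

*where $\delta$ denotes the vector of discrepancies at the sites.*

**Proof:** We use one elementary fact. The product of the nonzero eigenvalues of a positive semidefinite integer matrix is a positive integer. So if the matrix has size at most $d+1$ and norm $K^{O(1)}$, each nonzero eigenvalue is at least $K^{-O(d)}$.

*Small values of $k$.* Let $R=ZCZ^T$. Its nonzero eigenvalues lie in $[K^{-D},n]$. Let $R^+$ be its pseudo-inverse and $P$ the projector on its kernel. The projector does not depend on $\gamma$, and

$$(1+kK^D)^{-1}(P+kR^+)\preceq V_S^{-1}\preceq P+kR^+.\tag{4}$$

Let $X$ be $G$ or $[G\ y]$, with rows $X_i$. Put $U=X^TPX$ and $U'=X^TR^+X$. If $S_j$ is the part of $S$ at site $j$, then

$$U=\sum_{i\notin S}X_i^TX_i+\sum_{j:S_j\neq\emptyset}\frac1{|S_j|}\sum_{i<i'\in S_j}(X_i-X_{i'})^T(X_i-X_{i'}).$$

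Dropping the factors $1/|S_j|$ gives an integer matrix $U_0$ with $U_0/n\preceq U\preceq U_0$. The nonzero eigenvalues of $U$ are thus at least $K^{-O(d)}$.

Since $0\prec U+U'\preceq K^{O(1)}I$, simultaneous diagonalization gives

$$|U+kU'|=|U+U'|\prod_j\{u_j+k(1-u_j)\},\qquad u_j\in\{0\}\cup[K^{-O(d)},1].$$

The number of zero $u_j$ is $\dim\ker U$, which does not depend on $\gamma$.

The quantity $Q$ in (1) is the ratio of the determinants $|X^TV_S^{-1}X|$ for the two choices of $X$. Combining this with (4), we find $k_0=K^{-O(d)}$ such that, for $k\le k_0$, the function $F_S(k,\gamma)$ is within a factor $2$ of $A(\gamma)k^{e}$. Here $A(\gamma)>0$, and $e\in\frac12\mathbb Z$ does not depend on $\gamma$.

If the prior of $k$ is truncated away from zero, there is no lower tail to bound. Otherwise its density is of order $k^{c_1-1}$ near zero, for some $c_1>0$. Finiteness of $m(S)$ forces $e+c_1>0$. Hence $e+c_1\ge c_2$, where $c_2$ is the least positive element of $c_1+\frac12\mathbb Z$. It follows that

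$$\pi(k\le t\mid S,y)=O\big((t/k_0)^{c_2}\big).$$

This is at most $\varepsilon/2$ for some $t=(K^d/\varepsilon)^{-O(1)}$.

*The other parameters.* For $k\ge t$ we have $I\preceq V_S\preceq(2n/t)I$. Applying the elementary fact to $X^TX$ shows that $Q$, $1/Q$ and $\|(G^TV_S^{-1}G)^{-1}\|$ are at most $(K^d/t)^{O(1)}$. Given $(S,k,\gamma)$, the posterior factorizes as follows.

- $Q/\lambda^2$ follows $\chi^2_{n_0}$.
- Given $\lambda$, the vector $\theta$ is Gaussian with mean $(G^TV_S^{-1}G)^{-1}G^TV_S^{-1}y$ and covariance $\lambda^2(G^TV_S^{-1}G)^{-1}$.
- Given $(\theta,\lambda)$, the vector $\delta$ is Gaussian with mean $k^{-1}CZ^TV_S^{-1}(y-G\theta)$ and covariance at most $\lambda^2C/k$.

Markov's inequality and the bound $\mathbb P(\chi^2_{n_0}\le s)\le\sqrt s$ complete the proof. $\square$

**Part (a).** If $V_S$ changes by a factor at most $e^u$ in the semidefinite order, then $\log F_S$ changes by $O(nu)$. By (3), $\log F_S$ is therefore $O(n)$-Lipschitz in $\log k$ and $K^{O(1)}$-Lipschitz in $\gamma$.

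Lemma 1 allows us to discard $k<1/T$, and $\log T=O(d\log K+\log(1/\varepsilon))$. A grid of polynomial size in $(\log k,\gamma)$, with cells weighted by $\nu$, then gives $m(S)$ with relative error $O(\varepsilon)$.

**Part (b).** Consider the function

$$\mathcal N(\delta;0,\lambda^2C/k)\prod_i\phi_\lambda\big(y_i-g(x_i)\theta-\zeta_i\delta(x_i)\big).$$

By (3), its logarithm is $T^{O(1)}$-Lipschitz in $(\theta,\lambda,k,\gamma,\delta)$ on the box of Lemma 1. Restrict the posterior to the box, and replace this function by its value at the center of each cell, for cells of side $T^{-O(1)}$. This changes the joint posterior by $O(\varepsilon)$ in total variation.

For $D=1$ the process $\delta$ is Markov, so its density is a product of transition densities. Algorithm 1 therefore computes exactly the law of $|S|$ under the discretized posterior. It visits $T^{O(d)}$ parameter cells and spends $T^{O(1)}$ operations on each. Running it with $\zeta_i$ forced to $1$ gives the bias probabilities.

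In both parts, the elementary functions, determinants and Beta integrals can be evaluated to the required relative precision in polynomial time. They are then combined by sums, products and ratios of positive numbers, so polynomially many digits suffice. Rescaling $\varepsilon$ completes the proof. $\square$

## B Proof of Proposition 1

We omit the factor $(2\pi)^{-1/2}$ from the density of each observation, and integrate $\beta$ against $(2\pi)^{-(d-1)/2}d\beta$. Write $t=\delta(o)$, $a=1/q$, $\alpha_-=a$ and $\alpha_+=1-a$. Until the last step, $\omega$ denotes either sign.

### B.1 The anchor

Given $\psi$, the anchor has likelihood $e^{N\Phi(\psi)}$, where $\Phi$ is the average over its responses $y$ of

$$\log\Big[\lambda^{-1}\big\{\alpha e^{-(y-\theta_1)^2/2\lambda^2}+(1-\alpha)e^{-(y-\theta_1-t)^2/2\lambda^2}\big\}\Big].$$

Put $\Phi_0=-\frac12+a\log a+(1-a)\log(1-a)$.

**Lemma 2.** *For large $q$:*

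1. *$\Phi\le-\log\lambda-1/(2\lambda^2)$ everywhere.*
2. *$N\Phi\le N\Phi_0+1$ on $\mathcal A_\pm$, and $N\Phi\ge N\Phi_0-1$ when $\|\psi-\psi_\pm\|_\infty\le N^{-2}$.*
3. *If $0\le\tau\le B^{-15}$, then $\Phi-\tau\log\lambda\le\Phi_0-B^{-15}$ on $\mathcal A_0$.*

**Proof:** Let $\Delta$ be the mean squared distance from the responses to the nearer of the centers $\theta_1$ and $\theta_1+t$. Then

$$\Phi\le-\log\lambda-\Delta/(2\lambda^2).\tag{5}$$

There are two cases. If one of $\pm q$ is farther than $q/2$ from both centers, then $\Delta\ge(q/2-1)^2/q$. Otherwise there is a sign $\omega$ with $|\theta_1-\omega q|\le q/2$ and $|\theta_1+t+\omega q|\le q/2$, and

$$\Delta\ge1+a\{(\theta_1-\omega q)^2+(\theta_1+t+\omega q)^2\}.\tag{6}$$

In both cases $\Delta\ge1$, which proves part 1.

In the second case, the squared distances from any response to the two centers differ by at least $q^2$. Put $\xi=e^{-q^2/2\lambda^2}$ and $\tilde\alpha=(\alpha+\xi)/(1+2\xi)$. By Pinsker's inequality,

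$$\begin{aligned}\Phi&\le-\log\lambda-\frac{\Delta}{2\lambda^2}+\alpha_\omega\log(\alpha+\xi)+(1-\alpha_\omega)\log(1-\alpha+\xi)\\&\le\Phi_0-\tfrac12\big(\log\lambda^2+\lambda^{-2}-1\big)-\frac{\Delta-1}{2\lambda^2}-2(\tilde\alpha-\alpha_\omega)^2+2\xi.\end{aligned}\tag{7}$$

This gives the upper bound in part 2. For the lower bound, keep only the nearer component for each response. The resulting function equals $\Phi_0$ at $\psi_\pm$ and has gradient $O(q)$ nearby.

For part 3, suppose that $\Phi-\tau\log\lambda>\Phi_0-B^{-15}$. By (5) and $\Delta\ge1$, the quantities $\lambda$, $1/\lambda$ and $\Delta$ are bounded by absolute constants. We are therefore in the second case, and $\xi$ is exponentially small in $q^2$. Each of the three nonnegative terms subtracted in (7) is then $O(B^{-15})$. With (6), this gives

$$\|\psi-\psi_\omega\|_\infty=O\big(\sqrt{qB^{-15}}\big)<B^{-5},$$

so $\psi\notin\mathcal A_0$. $\square$

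### B.2 The remaining observations

There are $n'\le3B^3$ observations outside the anchor. Fix $(k,\gamma)$, and let $L(\psi)$ be their likelihood given $\psi$, integrated over $\beta$.

Given their allocation $S$ and the value $t$, these observations are Gaussian with covariance $\lambda^2V'_S$, where $V'_S\succeq I$. Their means are linear in $(\theta_1,t,\beta)$, and the coefficients of $\theta_1$ and $t$ lie in $[0,1]$. Let $G'$ be the matrix of coefficients of $\beta$, and put $n''=n'-d+1$. Then

$$L(\psi)=\lambda^{-n''}\sum_S\alpha^{n'-|S|}(1-\alpha)^{|S|}A_S\,e^{-Q_S(\theta_1,t)/2\lambda^2},\tag{8}$$

where $Q_S$ is the quadratic form minimized over $\beta$, and

$$A_S=\big(|V'_S|\,|G'^TV_S'^{-1}G'|\big)^{-1/2}\le|G'^TG'|^{-1/2}\le1.$$

The first inequality uses $V'_S\succeq I$. The second holds because $G'$ is an integer matrix of full column rank. In particular, $L\le\lambda^{-n''}$.

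Moreover,

$$L(\psi)\le2L(\psi')+e^{-B^4}\qquad\text{for all }\psi,\psi'\in\mathcal A_\omega.\tag{9}$$

To see this, note that the terms of (8) with $Q_S>3B^4$ at $\psi$ sum to at most $e^{-B^4}$. The function $\sqrt{Q_S}$ is $\sqrt{n'}$-Lipschitz in each of $\theta_1$ and $t$. So the logarithm of every other term changes by $O\big((B^4+qn')B^{-5}\big)=o(1)$ between $\psi$ and $\psi'$.

For a ballast site $x$ and a gadget site $x'$ we have $\|x-x'\|_1=\|x-o\|_1+\|o-x'\|_1$. Their covariance given $\delta(o)$ is therefore zero, and

$$L(\psi_\omega)=L_\omega^{\rm bal}\,L_\omega^{\rm gad}.$$

### B.3 The ballast

Let $\delta_j$ be the discrepancy at the $j$-th ballast site, and put $u_j=\delta_j+2\omega q$. At $\psi_\omega$, this site has likelihood

$$\big[\alpha_\omega+(1-\alpha_\omega)e^{-\delta_j^2/2}\big]^{B^2}\big[\alpha_\omega e^{-2q^2}+(1-\alpha_\omega)e^{-u_j^2/2}\big]^{B^2}.$$

Put $p_0=a(1-a)$. The site likelihood is always at least $p_0^{B^2}e^{-B^2u_j^2/2}$.

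- If $|u_j|\le q$, it exceeds this lower bound by a factor at most $(1+qe^{-q^2/2})^{2B^2}$.
- If $|u_j|>q$, it is at most $e^{-B^2q^2/2}\le p_0^{B^2}e^{-2B^2}$.

Consequently,

$$W\le p_0^{-B^3}L_\omega^{\rm bal}\le2W+e^{-B^2},\qquad W=\mathbb E\big[e^{-B^2\|u\|^2/2}\mid\delta(o)=-2\omega q\big].\tag{10}$$

By the symmetry $\delta\mapsto-\delta$, the quantity $W=W(k,\gamma)$ does not depend on $\omega$.

Put $\rho=e^{-1/(2B\gamma)}$ and $\sigma^2=(1-\rho^2)/k$. Under the conditional prior, $u_0=0$ and

$$u_j=\rho u_{j-1}+2\omega q(1-\rho)+\sigma z_j,$$

with independent standard normal $z_j$. The mean $\bar u$ and the covariance $\Sigma$ of $u$ thus satisfy

$$|\Sigma|=\sigma^{2B},\qquad\Sigma\succeq\frac{\sigma^2}4I,\qquad\bar u^T\Sigma^{-1}\bar u=\frac{4q^2B(1-\rho)^2}{\sigma^2}\le\frac{2q^2}\gamma.$$

We also have

$$W=|I+B^2\Sigma|^{-1/2}\exp\{-\tfrac12\bar u^T(\Sigma+B^{-2}I)^{-1}\bar u\},\qquad\tfrac12\min\Big\{1,\frac1{Bk\gamma}\Big\}\le\sigma^2\le\frac1{Bk\gamma}.$$

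It follows that

$$W\le\Big(\frac{Bq}2\Big)^{-B/2}\ \text{ if }k\gamma<\frac1q,\qquad W\ge\Big(\frac{2B}{k\gamma}\Big)^{-B/2}e^{-q^3}\ \text{ if }k\gamma\ge\frac1q.\tag{11}$$

### B.4 The gadget

Formula (8) applies to the gadget alone, so $L_\omega^{\rm gad}\le1$ for all $(k,\gamma)$.

Suppose that $k\gamma\ge1/q$. Then $V'_S\preceq(1+q^{17})I$, so every coefficient of an exponential in (8) is at least $e^{-O(q^{16}\log q)}$. These coefficients sum to at most one.

Integrating a Gaussian density over some coordinates minimizes its quadratic form over them. Hence $\min_SQ_S=\mathcal E_\omega-4kq^2$, where the last term accounts for the conditioning on $\delta(o)$. Therefore

$$\log L_\omega^{\rm gad}=-\mathcal E_\omega/2+O(q^{16}\log q).\tag{12}$$

Taking $S=\emptyset$ and $\beta=0$ shows that $0\le\mathcal E_\omega=O(q^{44})$.

### B.5 Posterior masses

For $*\in\{+,-,0\}$, let $J_*(k,\gamma)$ be the integral of $e^{N\Phi}L$ over $\mathcal A_*$ against the prior of $\psi$ given $k$. The posterior mass of $\mathcal A_*$ is proportional to $\int J_*\,d\nu$.

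*The set $\mathcal A_0$.* Put $\tau=(n''+b)/(N-3)\le B^{-15}$. By Lemma 2, on $\mathcal A_0$,

$$e^{N\Phi}L\lambda^{-b}\le e^{3\Phi}e^{(N-3)(\Phi-\tau\log\lambda)}\le e^{\Phi}\,\lambda^{-2}e^{-1/\lambda^2}\,e^{(N-3)(\Phi_0-B^{-15})}.$$

The inequality between geometric and arithmetic means gives $\int e^\Phi d\theta_1\le\sqrt{2\pi}$. The priors of $t$ and $\alpha$ are probability measures, and $\lambda^{-2}e^{-1/\lambda^2}$ is integrable. Hence, for all $(k,\gamma)$,

$$\log J_0\le N\Phi_0-B^5.\tag{13}$$

*The sets $\mathcal A_\pm$ when $k\gamma\ge1/q$.* By (10)–(12), $L(\psi_\omega)\ge e^{-O(B^3\log q)}$, and the additive errors in (9) and (10) are negligible. The prior mass of $\mathcal A_\omega$ is at most one. The cube $\|\psi-\psi_\omega\|_\infty\le N^{-2}$ has prior mass at least $e^{-O(q^2)}$. With $\ell_0=N\Phi_0+B^3\log p_0$, Lemma 2 gives

$$\log J_\omega=\ell_0+\log W-\mathcal E_\omega/2+O(q^{16}\log q).\tag{14}$$

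In particular, if $k\gamma\ge16/q$, then by (11)

$$\log J_\pm\ge\ell_0-\tfrac B2\log(Bq/2)+B\log2-O(q^{44}).\tag{15}$$

*The sets $\mathcal A_\pm$ when $k\gamma<1/q$.* By (9)–(11) and $L^{\rm gad}_\pm\le1$,

$$\log J_\pm\le\ell_0-\tfrac B2\log(Bq/2)+O(1).\tag{16}$$

The upper bounds in (13), (14) and (16) are uniform in $(k,\gamma)$, since $W\le1$. The posterior is therefore proper.

Now let the gadget vote for $\omega$, and take $q$ so large that $\nu(k\gamma\ge16/q)\ge1/2$.

- By (13) and (15), $\pi(\mathcal A_0\mid y)\le e^{-B^4}\pi(\mathcal A_\pm\mid y)$ for both signs.
- By (15) and (16), the event $(\mathcal A_+\cup\mathcal A_-)\cap\{k\gamma<1/q\}$ has posterior mass at most $e^{-B/2}$.
- By (14) and the vote, the event $\mathcal A_{-\omega}\cap\{k\gamma\ge1/q\}$ has posterior mass at most $e^{-q^{17}/3}$.

Together these prove both assertions. $\square$

## C Proof of Proposition 2

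Fix $(k,\gamma)$ with $k\gamma\ge1/q$. All estimates below are uniform over this range. We call the two parts of (2) the *data term* and the *penalty*.

Consider a site with code value $c$, and call $z=c+\delta$ its second center. Suppose it carries $R$ copies of each of two responses $y'$ and $y''$. Its data term is the least of

$$R\{(y'-c)^2+(y''-z)^2\},\qquad R\{(y''-c)^2+(y'-z)^2\},$$

and two further quantities, each at least $R(y'-y'')^2/2$. We call the site *split* if one of the two displayed values is the least.

Given a minimizer for $\omega$, its *flip* is the candidate for $-\omega$ obtained by reversing $\theta_1$ and $\delta(o)$. It keeps $\beta$, the second centers of the gadget sites, and the assignment of responses to centers. Each coordinate of $\delta$ moves by at most $4q$, and there are $O(q)$ sites. So if $\|\delta\|_\infty=O(M)$, the flip changes the penalty by

$$O\big(\|kC^{-1}\|\,q^2M\big).\tag{17}$$

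### C.1 Example 4.1

**The discrete problem.** A *configuration* extends $f$ by values $\pm1$ on the spins. Since $f$ vanishes on the boundary of the square, summing over unit cells gives

$$E(f):=\sum_{\text{cells}}\Big(\sum_{\text{corners }p}f_p\Big)^2=4\sum_pf_p^2+4\sum_{\text{axis neighbors}}f_pf_{p'}+2\sum_{\text{diagonal neighbors}}f_pf_{p'}.$$

The last two sums run over unordered pairs. The value $E(f)$ is an integer and is $O(q)$.

Consider the path of an edge $uu'$. It has an odd number of steps, so its spins can alternate exactly when $f_u=-f_{u'}$. Otherwise some step joins equal spins, and the least extra cost is $4$, attained on a diagonal step. Minimizing over the interior spins of all paths therefore leaves, up to additive constants,

$$2\sum_{uu'}f_uf_{u'}+2\sum_u(\deg(u)-1)f_u=8\,e(I)-4|I|+\text{const}.$$

Here $I=\{u:f_u=1\}$, and $e(I)$ counts the edges inside $I$. Removing an endpoint of such an edge from $I$ lowers the value. So for every minimizer of $E$, the set $I$ is a maximum independent set and $\sum_uf_u=\mu$.

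**The penalty.** Put $\rho=e^{-1/(q^3\gamma)}=1-O(q^{-2})$. The inverse correlation matrix along one side of the square is $(1-\rho^2)^{-1}$ times a tridiagonal matrix, with diagonal $(1,1+\rho^2,\dots,1+\rho^2,1)$ and off-diagonal entries $-\rho$. This tridiagonal matrix is within $O(q^{-2})$ of the path Laplacian $\Lambda$. Since $C$ is a tensor product, we obtain in operator norm

$$kC^{-1}=\kappa\{\Lambda\otimes\Lambda+O(q^{-2})\},\qquad\kappa=\frac k{(1-\rho^2)^2}\in[q^4/4,\,q^6].$$

The quadratic form of $\Lambda\otimes\Lambda$ is the sum of the squared mixed differences over unit cells. At the vector $\chi f$ it equals $E(f)$. Hence

$$\|\delta/M-\chi f\|_\infty=O(q^{-2})\quad\Longrightarrow\quad k\,\delta^TC^{-1}\delta=\kappa M^2\{E(f)+O(1/q)\}.\tag{18}$$

**The minimizer.** Let $R_p$ be the number of copies at a spin $p$. Subtract from its data term the constant $R_p(M^2+q^2)$, which does not depend on $\omega$. If the spin is split, with $M\chi_pf_p$ assigned to its second center, what remains is

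$$2R_pM\theta_1\chi_pf_p+R_p(z_p-M\chi_pf_p)^2.\tag{19}$$

The first terms in (19) have total modulus $O(q^{16}M)=O(\kappa M^2/q)$.

Given any configuration $f$, place the second centers exactly at $M\chi_pf_p$ on the spins, and at the response on the other sites. By (18), the reduced minimum is at most

$$\kappa M^2\{\min E+O(1/q)\}=O(q^7M^2).\tag{20}$$

At a minimizer, each site therefore contributes $O(q^7M^2)$. A spin that is not split would contribute at least $q^{12}(M^2-q^2)$. Assigning the responses of a non-spin site to the pure code would contribute at least $q^{12}(q^{11}-q)^2\ge q^8M^2/2$. Neither can occur.

Thus every spin is split, which defines a configuration $f$, and every second center is within $O(q^{-5/2}M)$ of its assigned response. So (18) applies, and the reduced minimum is at least $\kappa M^2\{E(f)-O(1/q)\}$. Since $E$ is integer-valued, comparison with (20) shows that $f$ minimizes $E$.

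**The vote.** Flip a minimizer for $\omega=\operatorname{sign}\mu$. By (19), the data term decreases by at least

$$4M\theta_1\sum_pR_p\chi_pf_p=4qM\{q^{14}|\mu|+O(q^{13})\}.$$

By (17), the penalty changes by $O(q^8M)$. Since $|\mu|\ge1$, we get $\mathcal E_{-\omega}\le\mathcal E_\omega-q^{17}$.

### C.2 Examples 4.2 and 4.3

The eigenvalue bound preceding (3) gives $\|kC^{-1}\|\le3q^3$ in both examples.

In Example 4.2, set $\beta_u=M$ on a maximum independent set and $\beta_u=-M$ elsewhere. At each site, assign the nearer response to the pure code and place the second center at the other response. The penalty is $O(q^4M^2)$, so

$$\mathcal E_\omega\le q^6M^2\{5v-4\operatorname{ind}(\Gamma)+o(1)\}=O(q^7M^2).\tag{21}$$

At a minimizer, the sites with $q^{14}$ copies must therefore be split, with both centers within $O(q^{-7/2}M)$ of their responses. The vertex sites give $\beta_u=M\{\pm1+O(q^{-7/2})\}$. The edge sites show that $I=\{u:\beta_u>0\}$ is independent.

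The sites with $q^6$ copies contribute at least

$$q^6\sum_u\{(M-\beta_u)^2+(\theta_1+\beta_u)^2\}=q^6M^2\{5v-4|I|+o(1)\}.$$

By (21), $I$ is a maximum independent set, and all further costs total $o(q^6M^2)$. Each of these sites is therefore split, with $10M$ assigned to a second center $10M+o(M)$. In particular, $\|\delta\|_\infty=O(M)$.

Flip a minimizer for $\omega=\operatorname{sign}\mu$. The data term decreases by at least

$$4q^6\theta_1\sum_u\beta_u=4q^7M\{|\mu|+o(1)\},$$

while the penalty changes by $O(q^5M)$. Since $q^7M=q^{20}$, the gadget votes for $-\omega$.

In Example 4.3, take $\omega=-1$. Assigning $M$ to the pure code and placing the second center at $10M$ costs $q^6M^2(1+o(1))$ in total. Every other assignment of the two responses costs at least $40q^6M^2$. The minimizer therefore uses the first assignment and has $\|\delta\|_\infty=O(M)$. Its flip lowers the objective by at least $4q^7M-O(q^5M)$, so the gadget votes for $+1$. $\square$
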